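\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Csp}{C_{\mathrm{sp}}}
\newcommand{\Cid}{C_{\mathrm{id}}}
\DeclareMathOperator{\child}{child}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\mass}{mass}

\begin{document}
\title{On the storage cost of the hierarchical matrix product}
\author{Claude}
\date{Autonomous unpublished manuscript}

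\begin{abstract}
The blockwise ranks in the exact product of two hierarchical matrices can
grow in proportion to the depth of the block-cluster tree. We ask how much
of this growth survives in a best approximation. For balanced trees with
bounded sparsity and idempotency constants, we prove that every such
product can be approximated with relative error $\eps$, in the Frobenius
norm or in the spectral norm, using $\mathcal{O}(\log(2/\eps))$ times the
storage of its factors. The constant does not depend on the depth, and no
smoothness is assumed. For the Frobenius norm, an approximation of almost
minimal storage can be computed in
$\mathcal{O}(k^2N\log^2N\log(2/\eps))$ operations in exact arithmetic,
where $N$ is the dimension and $k$ bounds the ranks of the factors and the
leaf size. The spectral norm requires a new approximation theorem in which
errors do not accumulate over the levels. Examples on uniform binary trees
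show that the factor $\log(2/\eps)$ is sharp until it reaches the depth.
They also show that blockwise relative tolerances and, in the spectral
norm, all blockwise singular value truncations can miss the bound by an
unbounded factor.
\end{abstract}
\maketitle

\section{Introduction}
Hierarchical matrices, or $\Hm$-matrices, represent a dense $N\times N$
matrix by low-rank blocks which are organized in a tree of depth
$p=\mathcal{O}(\log N)$. With blockwise rank $k$, they require
$\mathcal{O}(kpN)$ units of storage, and they admit an approximate
arithmetic of almost linear cost, see \cite{GH03,Hac99,Hac15}. This
arithmetic is accurate only if its results fit into the format again.

For the multiplication, the general guarantee is due to Grasedyck and
Hackbusch \cite{GH03}: the exact product has blockwise rank
$\mathcal{O}(kp)$, and hence needs $\mathcal{O}(kp^2N)$ units of storage.
Other rank estimates rely on analytic properties of the factors, for
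example on the calculus of pseudodifferential operators, cf.\ \cite{DHS17}.
Accordingly, the fast multiplication algorithms are analyzed for a given
rank of the result, see \cite{Boe19,GH03}. D\"olz, Harbrecht and Multerer
\cite{DHM19} collect all contributions to a block of the product in an
exact \texttt{sum}-expression and truncate only once, which gives access to
the best approximation. Their cost estimate also takes the rank of the
result as a parameter, and they point out that no estimate is available for
the truncation to a tolerance. The same kind of assumption underlies the
adaptive multiplication of $\Hm^2$-matrices in \cite{Boe23}.

In this article, we ask how large the best approximation of the product can
be when nothing is known about the factors except their format. Let
$\st(\cdot)$ denote the storage of a matrix on a given block-cluster tree.
We assume that this tree is balanced and has bounded sparsity and
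idempotency constants, as specified in Section~\ref{sec:pre}. We then show
that, for all $H$ and $K$ and all $0<\eps\le1$, there is a matrix $L$ with
\begin{equation}\label{eq:main}
\|HK-L\|\le\eps\|HK\|,\qquad
\st(L)\le C\log(2/\eps)\big(\st(H)+\st(K)\big).
\end{equation}
The norm is either the Frobenius norm or the spectral norm, and $C$ is
independent of $N$ and $p$. Thus, in a weighted average over the blocks,
the rank $kp$ is replaced by $k\log(2/\eps)$. The error is relative to the
product itself, so that arbitrary cancellation is allowed. On uniform binary
trees, the worst-case storage for factors of rank $k$ is of the exact order
$kpN\min\{p,\log(1/\eps)\}$ for small $\eps$ and large $p$. There is
therefore a gain whenever $\log(1/\eps)=o(p)$, and no gain is possible in
general otherwise.

The usual truncations do not achieve \eqref{eq:main}. Single blocks may need
rank of order $kp$. The blockwise relative tolerance employed in
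\cite{DHM19} may lead to storage of order $kp^2N$. Bradley \cite{Bra11}
observed experimentally that absolute block tolerances often compress
kernel matrices better than relative ones. Our examples show that, for
products, the loss caused by relative tolerances can grow like the depth.
For the Frobenius norm, we give a multiplication algorithm with a global
truncation rule, a guaranteed error, and cost
$\mathcal{O}(k^2p^2N\log(2/\eps))$, provided that $k$ also bounds the leaf
size. The bound in \cite{GH03} for truncating the exact product is cubic in
$p$.

The spectral norm is more delicate. The standard estimate
\begin{equation}\label{eq:standard}
\|M\|_2\le\Csp(p+1)\max_b\big\|M|_b\big\|_2,
\end{equation}
where $\Csp$ is the sparsity constant and $b$ runs over the leaf blocks,
forces block tolerances of order $\eps/p$, see \cite{Hac15,KS18}. This
turns $\log(2/\eps)$ into $\log(2p/\eps)$, and we show that no choice of
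ranks for truncated singular value decompositions avoids this loss in
general. To remove it, we prove an approximation theorem for arbitrary
matrices, Theorem~\ref{thm:spectral}, in which the errors of many levels
are compensated by a few low-rank corrections. It is a matrix counterpart
of the nonlinear wavelet approximation in the uniform norm by DeVore,
Petrushev and Yu \cite{DPY92}, see also \cite{DP06}, from which we take the
idea of accumulating small terms until they exceed a threshold. Since our
terms do not commute, we control them by a quadratic form, in the manner of
the Bellman function method \cite{NT97}. The corrections are counted by a
trace, similarly to the analysis of frequent directions \cite{Lib13}.

The article is organized as follows. Section~\ref{sec:pre} fixes the
notation and the assumptions on the trees. In Section~\ref{sec:sum}, we
write the product as a \texttt{sum}-expression whose size is bounded by a
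multiple of the storage of the factors. Section~\ref{sec:approx} contains
the two approximation schemes. They are combined in Section~\ref{sec:cost}
to prove \eqref{eq:main}, the cost estimate, and an extension to inverses
under weak admissibility. The lower bounds are the subject of
Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}
We use the level-conserving trees of \cite{DHM19}. Let $\I$ be an index set
with $N=\#\I$ elements. Vectors and matrices on subsets of $\I$ are
identified with their extensions by zero. We write $\|\cdot\|_2$,
$\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear
norm.

\begin{definition}
A \emph{cluster tree} $\T$ is a tree of non-empty subsets of $\I$ with root
$\I$, in which each non-leaf is the disjoint union of its children and each
leaf has at most $n_{\min}$ elements. A \emph{block-cluster tree} $\B$ has
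the root $\I\times\I$, and the children of a non-leaf $\tau\times\sigma$
are all $\tau'\times\sigma'$ with $\tau'\in\child(\tau)$ and
$\sigma'\in\child(\sigma)$. Its set of leaves $\Lv$ is divided into the
\emph{farfield} and the \emph{nearfield}, where at least one cluster of each
nearfield block is a leaf of $\T$.
\end{definition}

The root has level $0$, the depth of $\B$ is $p$, and $\child^j(\cdot)$
denotes the descendants exactly $j$ levels below a vertex. The set
$\Hm(\B,k)$ consists of the matrices whose farfield blocks have rank at
most $k$.

As in \cite{GH03}, we use two constants. The \emph{sparsity constant}
$\Csp$ bounds the number of block-clusters with a given row cluster, and
likewise with a given column cluster. The \emph{idempotency constant}
$\Cid\ge1$ bounds, for each leaf $b\in\Lv$, the number of pairs of clusters
$\tau\times\sigma\subseteq b$ for which there is a $\rho$ with
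$\tau\times\rho,\rho\times\sigma\in\B$.

\begin{definition}\label{def:balanced}
The trees are \emph{balanced} with constant $0<\gamma\le1/2$ if
\begin{align}
\gamma\#\tau\le\#\tau'\le(1-\gamma)\#\tau
&\qquad\text{for all }\tau\in\T,\ \tau'\in\child(\tau),\label{eq:A1}\\
\gamma\#\tau\le\#\sigma\le\gamma^{-1}\#\tau
&\qquad\text{for all }\tau\times\sigma\in\B.\label{eq:A2}
\end{align}
\end{definition}

For example, repeated halving of $\I$ gives $\gamma=1/3$, whatever the
admissibility condition. \emph{Throughout, the trees are assumed to be
balanced.} In particular, $p=\mathcal{O}(\log N)$, and a cluster has at
most $1/\gamma$ children. The symbols $\lesssim$ and $\mathcal{O}$ hide
constants which depend only on $\gamma$, $\Csp$ and $\Cid$.

For $b=\tau\times\sigma$, we set $|b|=\#\tau+\#\sigma$. With $q=1-\gamma$,
it holds for all $b\in\B$ and $j\ge0$ that
\begin{equation}\label{eq:levels}
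\sum_{b'\in\child^j(b)}|b'|\le\Csp|b|,\qquad
|b'|\le q^j|b|\quad\text{for }b'\in\child^j(b).
\end{equation}

\begin{definition}
The \emph{storage} of a matrix $M\in\R^{\I\times\I}$ is
\[
\st(M)=\sum_{b\in\Lv}|b|\rank(M|_b).
\]
\end{definition}

This is the number of entries in the low-rank factors of all leaves, and it
is subadditive. Keeping the nearfield as dense matrices instead adds
$\mathcal{O}(n_{\min}N)$ entries. If $M\in\Hm(\B,k)$ and $k\ge n_{\min}$,
all leaves have rank at most $k$, so that
\begin{equation}\label{eq:stk}
\st(M)\le2\Csp k(p+1)N.
\end{equation}

\section{The product as a \texttt{sum}-expression}\label{sec:sum}
In \cite{DHM19}, a low-rank term which is created at a block-cluster is
restricted to all leaves below it. This is where the factor $p$ arises. We
shall instead count each term once, at the place where it is created.

\begin{definition}
A \emph{\texttt{sum}-expression} on $\B$ is a family $\X=(X_b)_{b\in\B}$ of
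matrices such that $X_b$ is supported in $b$. Its \emph{value},
\emph{size} and \emph{mass} are
\[
\Sigma\X=\sum_{b\in\B}X_b,\qquad
\size(\X)=\sum_{b\in\B}|b|\rank X_b,\qquad
\mass(\X)=\sum_{b\in\B}|b|\,\|X_b\|_*.
\]
\end{definition}

If only diagonal blocks occur, the values are the multilevel low rank
matrices of \cite{PHDB23}. The next lemma follows from the standard
decomposition of the product, cf.\ \cite{DHM19,GH03}.

\begin{lemma}\label{lem:product}
For all $H,K\in\R^{\I\times\I}$, there is a \texttt{sum}-expression $\X$
with
\[
\Sigma\X=HK,\qquad\size(\X)\lesssim\st(H)+\st(K).
\]
If $H,K\in\Hm(\B,k)$ are given in factorized form and $k\ge n_{\min}$,
factorizations of all $X_b$ with $\mathcal{O}(k)$ columns can be computed
in $\mathcal{O}(k^2(p+1)^2N)$ operations.
\end{lemma}

\begin{proof}
Call $(\tau,\rho,\sigma)$ \emph{terminal} if $\tau\times\rho$ and
$\rho\times\sigma$ belong to $\B$ and at least one of them is a leaf. Each
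$(x,y,z)\in\I^3$ lies in exactly one terminal triple. Its level is the
smaller of the levels of the leaves which contain $(x,y)$ and $(y,z)$.
Hence $HK$ is the sum of $H|_{\tau\times\rho}K|_{\rho\times\sigma}$ over
all terminal triples.

We assign each triple to the smallest $b\in\B$ containing
$\tau\times\sigma$ and let $X_b$ be the sum of the products assigned to
$b$. Either $b=\tau\times\sigma$, or $b$ is a leaf. In the second case, all
pairs of ancestors between $\tau\times\sigma$ and $b$ are counted by
$\Cid$, so that the levels differ by less than $\Cid$. In both cases,
\eqref{eq:A1} and \eqref{eq:A2} give
\[
|b|\le\gamma^{-\Cid}\min\{|\tau\times\rho|,|\rho\times\sigma|\}.
\]
The rank of a product is at most the rank of its leaf factor, and each leaf
of $H$ or $K$ occurs in at most $\Csp$ triples. This proves the bound on
the size.

At most $\Cid\Csp$ triples are assigned to one $b$. For each of them, the
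product is obtained in factorized form from at most $k$ matrix-vector
multiplications with the other factor or its transpose. By
\eqref{eq:levels}, each of these costs $\mathcal{O}(k(p+1)|b|)$ operations.
It remains to use $\sum_{b\in\B}|b|\le2\Csp(p+1)N$.
\end{proof}

\section{Approximation schemes}\label{sec:approx}
We first approximate the value of a \texttt{sum}-expression block by block,
which settles the Frobenius norm. Afterwards, we show how to compensate
blockwise errors in the spectral norm. The constants in this section do not
depend on $\Cid$.

\subsection{Blockwise approximation}
Fix a \texttt{sum}-expression $\X$ and set $A=\Sigma\X$. The terms $X_b$ may
be much larger than $A$, so we use only their ranges. The idea is that most
vectors in these ranges are controlled near a cluster by their values
further away, where they can be read off from $A$.

For $\sigma\in\T$ on level $\ell$, let
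$\sigma=\sigma_0\subset\sigma_1\subset\dots\subset\sigma_\ell=\I$ be the
chain of its ancestors. We define
\[
\omega(\sigma)=\bigcup_{\tau\times\sigma\in\B}\tau,\qquad
W_\sigma=\sum_{i=0}^{\ell}\ \sum_{\tau\times\sigma_i\in\B}
\operatorname{range}X_{\tau\times\sigma_i}\subseteq\R^{\I}.
\]
Then $\omega(\sigma_i)\subseteq\omega(\sigma_{i+1})$, $\omega(\I)=\I$, and
$W_{\sigma_{i+1}}\subseteq W_{\sigma_i}$. With $\theta=\sqrt q$, we
introduce the Hilbert space norm
\[
\|w\|_\sigma^2=\sum_{i=0}^{\ell}\theta^i\big\|w|_{\omega(\sigma_i)}\big\|_2^2,
\qquad w\in\R^\I.
\]

\begin{lemma}\label{lem:count}
For $0<\zeta\le1$, there are subspaces $V_\sigma\subseteq W_\sigma$ such
that $\|w|_{\omega(\sigma)}\|_2\le\zeta\|w\|_\sigma$ for all
$w\in V_\sigma$ and
\[
\sum_{\sigma\in\T}\#\sigma\,(\dim W_\sigma-\dim V_\sigma)
\lesssim\log(2/\zeta)\size(\X).
\]
\end{lemma}

\begin{proof}
Let $T_\sigma\colon(W_\sigma,\|\cdot\|_\sigma)\to\R^{\omega(\sigma)}$ be the
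restriction. Its singular values $t_\nu$ are at most one. We set
\[
\lambda_\sigma=\sum_\nu\min\{1,t_\nu^2/\zeta^2\}
\]
and let $V_\sigma$ be the orthogonal complement of the right singular
vectors with $t_\nu>\zeta$. Both the codimension of $V_\sigma$ and the
squared Hilbert--Schmidt norm $\|T_\sigma\|_{\mathrm{HS}}^2$ are at most
$\lambda_\sigma$. It suffices to estimate
$\Lambda=\sum_\sigma\#\sigma\,\lambda_\sigma$.

Fix $j\ge1$. Let $e_\sigma$ be the sum of the ranks of all
$X_{\tau\times\sigma_i}$ with $i<j$. The descendants of a cluster on one
level are disjoint, and therefore
\[
\sum_\sigma\#\sigma\,e_\sigma\le j\size(\X).
\]
If the level of $\sigma$ is less than $j$, then
$\lambda_\sigma\le\dim W_\sigma\le e_\sigma$. Otherwise, let
$\rho=\sigma_j$, and let $(w_\nu)$ be an orthonormal basis of
$(W_\rho,\|\cdot\|_\rho)$. The space $W_\rho$ has codimension at most
$e_\sigma$ in $W_\sigma$, and
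$\|\cdot\|_\sigma^2\ge\theta^j\|\cdot\|_\rho^2$. Interlacing of singular
values yields
\[
\lambda_\sigma
\le e_\sigma+\zeta^{-2}\big\|T_\sigma|_{W_\rho}\big\|_{\mathrm{HS}}^2
\le e_\sigma+\zeta^{-2}\theta^{-j}
\sum_\nu\big\|w_\nu|_{\omega(\sigma)}\big\|_2^2 .
\]
The sets $\omega(\sigma)$ with $\sigma\in\child^j(\rho)$ lie in
$\omega(\rho)$ and cover each index at most $\Csp$ times. Since also
$\#\sigma\le\theta^{2j}\#\rho$, we obtain
\[
\sum_{\sigma\in\child^j(\rho)}\#\sigma\,(\lambda_\sigma-e_\sigma)
\le\Csp\zeta^{-2}\theta^{j}\,\#\rho\,\|T_\rho\|_{\mathrm{HS}}^2
\le\Csp\zeta^{-2}\theta^{j}\,\#\rho\,\lambda_\rho .
\]
Summation gives $\Lambda\le j\size(\X)+\Csp\zeta^{-2}\theta^j\Lambda$. For
the smallest $j$ with $\Csp\zeta^{-2}\theta^j\le1/2$, we have
$j\lesssim\log(2/\zeta)$ and $\Lambda\le2j\size(\X)$.
\end{proof}

\begin{theorem}\label{thm:block}
Let $A=\Sigma\X$ and $0<\delta\le1$. There is a matrix $L$ with
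$\st(L)\lesssim\log(2/\delta)\size(\X)$ such that
\[
\|A-L\|_F\le\delta\|A\|_F
\qquad\text{and}\qquad
\max_{b\in\Lv}\big\|(A-L)|_b\big\|_2\le\delta\|A\|_2 .
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:count} with $\zeta=(1-\theta)\delta/\sqrt2$ and
consider the seminorm
\[
[w]_\sigma^2=\sum_{i=1}^{\ell}\theta^i
\big\|w|_{\omega(\sigma_i)\setminus\omega(\sigma)}\big\|_2^2 .
\]
It holds
$\|w\|_\sigma^2\le(1-\theta)^{-1}\|w|_{\omega(\sigma)}\|_2^2+[w]_\sigma^2$
and $\zeta^2/(1-\theta)\le1/2$. Absorbing the first term gives
\begin{equation}\label{eq:outside}
\big\|w|_{\omega(\sigma)}\big\|_2\le(1-\theta)\delta\,[w]_\sigma
\qquad\text{for all }w\in V_\sigma .
\end{equation}
In particular, $[\cdot]_\sigma$ is a norm on $V_\sigma$. Hence the
orthogonal projection $\Pi_\sigma\colon W_\sigma\to V_\sigma$ with respect
to the associated semi-inner product is well defined, and
$[\Pi_\sigma w]_\sigma\le[w]_\sigma$.

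Let $G_\sigma$ be the restriction to $\I\times\sigma$ of the sum of all
$X_{\tau\times\sigma_i}$, $0\le i\le\ell$. Its columns lie in $W_\sigma$.
Every other block-cluster which meets $\I\times\sigma$ is contained in a
non-leaf $\tau\times\sigma\in\B$. Therefore, $G_\sigma$ coincides with $A$
on $(\I\setminus\omega(\sigma))\times\sigma$ and on all leaves
$\tau\times\sigma$. On these leaves, we define
\[
L|_{\tau\times\sigma}=(G_\sigma-\Pi_\sigma G_\sigma)|_{\tau\times\sigma}.
\]
The rank of this block is at most $\dim W_\sigma-\dim V_\sigma$. Thus,
Lemma~\ref{lem:count}, sparsity and \eqref{eq:A2} give the bound on
$\st(L)$. For $x\in\R^\sigma$, it follows from \eqref{eq:outside} that
\begin{equation}\label{eq:column}
\sum_{\tau\colon\tau\times\sigma\in\Lv}
\big\|(A-L)|_{\tau\times\sigma}\,x\big\|_2^2
\le(1-\theta)^2\delta^2[G_\sigma x]_\sigma^2
=(1-\theta)^2\delta^2[Ax]_\sigma^2 .
\end{equation}
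Since $[Ax]_\sigma^2\le(1-\theta)^{-1}\|Ax\|_2^2$, this proves the blockwise
estimate.

For the Frobenius norm, we sum \eqref{eq:column} over all $\sigma$ and all
coordinate vectors in $\R^\sigma$. Consider an entry $a_{zy}$ of $A$ in a
leaf on level $n$. For a cluster $\sigma\ni y$ on level $\ell$, we have
$z\in\omega(\sigma)$ if and only if $\ell\le n$. Hence $a_{zy}^2$ enters
the sum of the squared seminorms with a total weight of at most
\[
\sum_{\ell>n}\ \sum_{i\ge\ell-n}\theta^i\le(1-\theta)^{-2}.
\]
This yields $\|A-L\|_F^2\le\delta^2\|A\|_F^2$.
\end{proof}

\subsection{Error compensation in the spectral norm}
The following lemma is the central step. It replaces a
\texttt{sum}-expression of small mass by one of small size, with an error
which does not depend on the depth.

\begin{lemma}\label{lem:thin}
There is a constant $C_1=C_1(\gamma,\Csp)$ such that, for every
\texttt{sum}-expression $\X$ and every $\eta>0$, there is a
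\texttt{sum}-expression $\Y$ with
\[
\|\Sigma\X-\Sigma\Y\|_2\le\eta,\qquad
\size(\Y)\le C_1\mass(\X)/\eta,\qquad
\mass(\Y)\le C_1\mass(\X).
\]
\end{lemma}

\begin{proof}
By scaling, let $\eta=1$. The parts of the $X_b$ which belong to singular
values above $1/(4\Csp)$ form a \texttt{sum}-expression of size at most
$4\Csp\mass(\X)$ and of mass at most $\mass(\X)$. We pass them to $\Y$
unchanged and may thus assume $\|X_b\|_2\le1/(4\Csp)$. For $\tau\in\T$,
define
\[
Q_\tau=\sum_{b=\tau\times\sigma\in\B}(X_bX_b^\intercal)^{1/2}
+\sum_{b=\sigma\times\tau\in\B}(X_b^\intercal X_b)^{1/2}
\in\R^{\tau\times\tau}.
\]
Then $0\preceq Q_\tau\preceq\frac12I$ and
$\sum_\tau\#\tau\tr Q_\tau=\mass(\X)$.

\emph{Selection of directions.} Starting from $S_\I=0$, we construct
matrices $0\preceq S_\tau\preceq\frac12I$ from the root to the leaves.
Given $S_\tau$, set $M_\tau=S_\tau+Q_\tau\preceq I$. Let $P_\tau$ be the
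spectral projection of $M_\tau$ for the eigenvalues in $[0,\gamma/2]$, and
let $z_\tau=\rank(I-P_\tau)$. For $\tau'\in\child(\tau)$, we set
\[
S_{\tau'}=\frac{\#\tau}{\#\tau'}\,(P_\tau M_\tau)|_{\tau'\times\tau'}.
\]
By \eqref{eq:A1}, this matrix again lies between $0$ and $\frac12I$.
Moreover,
\[
\sum_{\tau'\in\child(\tau)}\#\tau'\tr S_{\tau'}
\le\#\tau\tr(P_\tau M_\tau)
\le\#\tau\Big(\tr S_\tau+\tr Q_\tau-\frac\gamma2z_\tau\Big).
\]
When we sum over all $\tau$, the traces of the $S_\tau$ cancel, and we get
\begin{equation}\label{eq:directions}
\sum_{\tau\in\T}\#\tau\,z_\tau\le\frac2\gamma\mass(\X).
\end{equation}

\emph{An energy estimate.} Let
$\phi_\tau(x)=x^\intercal(I-S_\tau)x$ for $x\in\R^\tau$. Given
$x_\tau\in\R^\tau$, define $x_{\tau'}=(P_\tau x_\tau)|_{\tau'}$ for its
children, and continue in the same way to all descendants. If $\tau$ is not
a leaf, the weights $\#\tau'/\#\tau$ sum to one. The Cauchy--Schwarz
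inequality then gives
\begin{align*}
(P_\tau x_\tau)^\intercal M_\tau(P_\tau x_\tau)
&=\Big\|\sum_{\tau'}(P_\tau M_\tau)^{1/2}x_{\tau'}\Big\|_2^2\\
&\le\sum_{\tau'}\frac{\#\tau}{\#\tau'}
\big\|(P_\tau M_\tau)^{1/2}x_{\tau'}\big\|_2^2
=\sum_{\tau'}x_{\tau'}^\intercal S_{\tau'}x_{\tau'} .
\end{align*}
As $I-M_\tau$ is positive semidefinite and commutes with $P_\tau$, we
conclude that
\[
\phi_\tau(x_\tau)-x_\tau^\intercal Q_\tau x_\tau
\ge(P_\tau x_\tau)^\intercal(I-M_\tau)(P_\tau x_\tau)
\ge\sum_{\tau'\in\child(\tau)}\phi_{\tau'}(x_{\tau'}).
\]
This also holds for leaves, where the sum is empty. Telescoping over the
subtree with root $\tau$ leads to
\begin{equation}\label{eq:energy}
\sum_{\rho\in\T\colon\rho\subseteq\tau}x_\rho^\intercal Q_\rho x_\rho
\le\phi_\tau(x_\tau)\le\|x_\tau\|_2^2 .
\end{equation}

\emph{The corrections.} We now proceed from the leaves of $\B$ to its root.
For a leaf, let $E_b=X_b$ and $Y_b=0$. For a non-leaf $b=\tau\times\sigma$,
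let
\[
F_b=\sum_{b'\in\child(b)}E_{b'},\qquad
Y_b=F_b-P_\tau F_bP_\sigma,\qquad
E_b=X_b+P_\tau F_bP_\sigma .
\]
Since $E_b=X_b-Y_b+F_b$, we have $E_{\I\times\I}=\Sigma\X-\Sigma\Y$. Take
any $b=\tau\times\sigma\in\B$ and vectors $y_\tau\in\R^\tau$,
$x_\sigma\in\R^\sigma$, and pass them to the descendants as above.
Unfolding the recursion for $E_b$ gives
\[
y_\tau^\intercal E_bx_\sigma
=\sum_{\tau'\times\sigma'\in\B\colon\tau'\times\sigma'\subseteq b}
y_{\tau'}^\intercal X_{\tau'\times\sigma'}x_{\sigma'} .
\]
The singular value decomposition shows that
\[
|y^\intercal Xx|^2\le\big(y^\intercal(XX^\intercal)^{1/2}y\big)
\big(x^\intercal(X^\intercal X)^{1/2}x\big)
\]
for every matrix $X$. By the Cauchy--Schwarz inequality and
\eqref{eq:energy},
\[
|y_\tau^\intercal E_bx_\sigma|^2
\le\Big(\sum_{\rho\subseteq\tau}y_\rho^\intercal Q_\rho y_\rho\Big)
\Big(\sum_{\rho\subseteq\sigma}x_\rho^\intercal Q_\rho x_\rho\Big)
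\le\|y_\tau\|_2^2\,\|x_\sigma\|_2^2 .
\]
Hence $\|E_b\|_2\le1$ for all $b\in\B$. For the root, this is the asserted
error bound.

Finally, $Y_b=(I-P_\tau)F_b+P_\tau F_b(I-P_\sigma)$ has rank at most
$z_\tau+z_\sigma$. Together with sparsity and \eqref{eq:A2}, estimate
\eqref{eq:directions} implies $\size(\Y)\lesssim\mass(\X)$. The matrix
$F_b$ has at most $1/\gamma$ block rows and block columns, with blocks of
norm at most one. Thus $\|Y_b\|_2\le2/\gamma$ and
$\mass(\Y)\le(2/\gamma)\size(\Y)\lesssim\mass(\X)$.
\end{proof}

The corrections belong to inner vertices of $\B$. Restricting them all the
way to the leaves would bring back the factor $p$. We therefore restrict
them only by a fixed number of levels, which reduces their mass.

\begin{lemma}\label{lem:restrict}
For every \texttt{sum}-expression $\Y$ and every $j\ge1$, there are a matrix
$L$ and a \texttt{sum}-expression $\X$ with
\[
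\Sigma\Y=L+\Sigma\X,\qquad
\st(L)\le j\Csp\size(\Y),\qquad
\mass(\X)\le\Csp q^j\mass(\Y).
\]
\end{lemma}

\begin{proof}
By the singular value decomposition and subadditivity, it suffices to treat
a single term $Y_b=uv^\intercal$. The block $b$ is the disjoint union of
the leaves in $\child^i(b)$, $0\le i<j$, and of the elements of
$\child^j(b)$. We put the restrictions of $Y_b$ to the former into $L$ and
those to the latter into $\X$. Then \eqref{eq:levels} gives
$\st(L)\le j\Csp|b|$ and
\[
\mass(\X)\le q^j|b|\sum_{\tau'\times\sigma'\in\child^j(b)}
\big\|u|_{\tau'}\big\|_2\big\|v|_{\sigma'}\big\|_2
\le\Csp q^j|b|\,\|u\|_2\|v\|_2,
\]
where the last step uses sparsity and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:spectral}
Let the trees be balanced. For every $R\in\R^{\I\times\I}$ and every
$\eta>0$, there is a matrix $L$ with
\[
\|R-L\|_2\le\eta,\qquad
\st(L)\le\frac{C}{\eta}\sum_{b\in\Lv}|b|\,\big\|R|_b\big\|_*,
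\]
where $C$ depends only on $\gamma$ and $\Csp$.
\end{theorem}

\begin{proof}
Let $\X_0$ consist of the leaf blocks of $R$, and set $\mu=\mass(\X_0)$. Fix
the smallest $j\ge1$ with $C_1\Csp q^j\le1/4$. Given $\X_t$, we apply
Lemma~\ref{lem:thin} with tolerance $2^{-t-1}\eta$ to obtain $\Y_t$, and
Lemma~\ref{lem:restrict} to write $\Sigma\Y_t=L_t+\Sigma\X_{t+1}$. By
induction,
\[
\mass(\X_t)\le4^{-t}\mu,\qquad\size(\Y_t)\le2^{1-t}C_1\mu/\eta .
\]
The size is an integer, so $\Y_T=0$ for some $T$. For $L=\sum_{t<T}L_t$, it
follows that
\[
\|R-L\|_2=\Big\|\sum_{t\le T}(\Sigma\X_t-\Sigma\Y_t)\Big\|_2\le\eta,
\qquad\st(L)\le4j\Csp C_1\mu/\eta .\qedhere
\]
\end{proof}

\section{Cost of the $\Hm$-matrix product}\label{sec:cost}
\subsection{Storage}
We combine the two schemes by truncating at the desired tolerance and
compensating what has been discarded.

\begin{lemma}\label{lem:convert}
Let $A=\Sigma\X$, let $0<\eps\le1$, and let $\|\cdot\|$ be the Frobenius
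norm or the spectral norm. There is a matrix $L$ with
$\|A-L\|\le\eps\|A\|$ and $\st(L)\le C\log(2/\eps)\size(\X)$, where $C$
depends only on $\gamma$ and $\Csp$.
\end{lemma}

\begin{proof}
The Frobenius norm is covered by Theorem~\ref{thm:block}. For the spectral
norm, we may assume $\|A\|_2=1$. Denote the singular values of $A|_b$ by
$s_{b,\nu}$. The blockwise estimate in Theorem~\ref{thm:block} implies
\begin{equation}\label{eq:distribution}
g(\delta):=\sum_{b\in\Lv}|b|\,\#\{\nu\colon s_{b,\nu}>\delta\}
\lesssim\log(2/\delta)\size(\X),\qquad0<\delta\le1 .
\end{equation}
Let $L_0$ retain, in each leaf, the singular values above $\eps$. Then
$\st(L_0)=g(\eps)$, and the remainder $R=A-L_0$ satisfies
\[
\sum_{b\in\Lv}|b|\,\big\|R|_b\big\|_*\le\int_0^\eps g(\delta)\,d\delta
\lesssim\eps\log(2/\eps)\size(\X).
\]
Theorem~\ref{thm:spectral} with $\eta=\eps$ provides a matrix $L_1$ with
$\|R-L_1\|_2\le\eps$ and $\st(L_1)\lesssim\log(2/\eps)\size(\X)$. We take
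$L=L_0+L_1$.
\end{proof}

Lemmata~\ref{lem:product} and \ref{lem:convert} now give the main result.

\begin{theorem}\label{thm:main}
Let the trees be balanced, let $0<\eps\le1$, and let $\|\cdot\|$ be the
Frobenius norm or the spectral norm. For all $H,K\in\R^{\I\times\I}$, there
is a matrix $L$ with $\|HK-L\|\le\eps\|HK\|$ and
\[
\st(L)\le C\log(2/\eps)\big(\st(H)+\st(K)\big),
\]
where $C$ depends only on $\gamma$, $\Csp$ and $\Cid$. If
$H,K\in\Hm(\B,k)$ with $k\ge n_{\min}$, one can achieve
\begin{equation}\label{eq:upper}
\st(L)\lesssim k(p+1)N\min\{p+1,\log(2/\eps)\}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:convert} to the \texttt{sum}-expression $\X$ from
Lemma~\ref{lem:product}. For \eqref{eq:upper}, use \eqref{eq:stk} and note
that Lemma~\ref{lem:restrict} with $j=p+1$ gives
$\st(HK)\le(p+1)\Csp\size(\X)$ for the exact product.
\end{proof}

\subsection{Computational cost}
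In the Frobenius norm, the appropriate truncation weighs the error caused by
a singular value against the storage it occupies. We list the singular
values $s_{b,\nu}$ of all leaves of $HK$ in increasing order of
$s_{b,\nu}^2/|b|$ and discard the longest initial segment whose squares sum
to at most $\eps^2\|HK\|_F^2$. We call the result the \emph{global
truncation} of $HK$. As usual, we work in exact arithmetic and charge
$\mathcal{O}(mn\min\{m,n\})$ operations for a QR or singular value
decomposition of an $m\times n$ matrix.

\begin{theorem}\label{thm:cost}
Let the trees be balanced, let $H,K\in\Hm(\B,k)$ with $k\ge n_{\min}$ be
given in factorized form, and let $0<\eps\le1$. The global truncation $L$
satisfies $\|HK-L\|_F\le\eps\|HK\|_F$. Its storage exceeds the minimum among
all matrices with this property by at most $2N$, and it can be computed in
\[
\mathcal{O}\big(k^2(p+1)^2N\log(2/\eps)\big)
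\]
operations.
\end{theorem}

\begin{proof}
The error bound holds by construction. By the Eckart--Young theorem, the
minimal storage is attained by discarding singular values. This is a
knapsack problem with weights $s_{b,\nu}^2$ and profits $|b|$. The greedy
choice misses the optimum of the fractional relaxation by at most one item,
whose profit is at most $2N$. Hence
$\st(L)\lesssim k(p+1)N\log(2/\eps)$ by Theorem~\ref{thm:main}.

To compute $L$, we start from the factorized terms $X_b$ of
Lemma~\ref{lem:product}. Let $U_\tau$ consist of the rows in $\tau$ of all
left factors whose row cluster contains $\tau$, placed side by side. Define
$U'_\sigma$ likewise from the right factors. These matrices have at most
$m$ columns, where $n_{\min}\le m\lesssim k(p+1)$. For a leaf
$b=\tau\times\sigma$, we have $(HK)|_b=U_\tau J_bU_\sigma'^\intercal$, where
the partial permutation matrix $J_b$ selects the terms of $b$ and of its
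ancestors.

Set $m_\tau=\min\{m,\#\tau\}$. We compute matrices $R_\tau$ with at most
$m_\tau$ rows such that $U_\tau$ is an isometry times $R_\tau$, by the
recursion known for the basis weights of $\Hm^2$-matrices, see
\cite{Boe23}. If $\#\tau\le m$, take $R_\tau=U_\tau$. Otherwise, $\tau$ has
children, and the rows $\tau'$ of $U_\tau$ are a selection of the columns
of $U_{\tau'}$. We stack the corresponding columns of the $R_{\tau'}$ and
take the triangular factor of a QR decomposition, at cost
$\mathcal{O}(m^3)$. The matrices $R'_\sigma$ are obtained from $U'_\sigma$
in the same way.

The matrix $R_\tau J_bR_\sigma'^\intercal$ has the same nonzero singular
values as $(HK)|_b$. Forming and decomposing it takes
$\mathcal{O}(m\,m_\tau m_\sigma)$ operations. By \eqref{eq:A1},
\[
\sum_{\tau\in\T}m_\tau^2
=\sum_{i\in\I}\sum_{\tau\ni i}\min\Big\{\frac{m^2}{\#\tau},\#\tau\Big\}
\le\frac{2mN}{\gamma},
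\]
so all steps up to this point cost $\mathcal{O}(m^2N)$ operations. There
are $\mathcal{O}((p+1)N)$ singular values. They determine $\|HK\|_F$, and
the cut-off is found in linear time by repeated splitting at the median. If
$Z_bD_bZ_b'^\intercal$ is the retained part of the singular value
decomposition of $R_\tau J_bR_\sigma'^\intercal$, then
\[
L|_b=\big(U_\tau J_bR_\sigma'^\intercal Z'_b\big)D_b^{-1}
\big(U'_\sigma J_b^\intercal R_\tau^\intercal Z_b\big)^\intercal .
\]
Evaluating the two factors from right to left costs
$\mathcal{O}(m|b|\rank(L|_b))$ operations. The sum over all leaves is
$\mathcal{O}(m\st(L))$, which proves the assertion.
\end{proof}

\subsection{Longer products and inverses}
Under \emph{weak admissibility}, $\B$ consists of all diagonal blocks
$\tau\times\tau$ and of the blocks of distinct siblings, which are leaves.
For binary trees, this is the HODLR format. In this case, the logarithm has
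to be paid only once for an entire formula.

\begin{corollary}\label{cor:formula}
Let the trees be balanced and the admissibility be weak. Let $A$ be the
value of a formula in additions, multiplications and inversions, in which
all inverses exist. List its operands, with repetitions, as
$H_1,\dots,H_n$. For $0<\eps\le1$ and for the Frobenius or the spectral
norm, there is a matrix $L$ with $\|A-L\|\le\eps\|A\|$ and
\[
\st(L)\le C\log(2/\eps)\Big(n_{\min}N+\sum_{i=1}^n\st(H_i)\Big),
\]
where $C$ depends only on $\gamma$.
\end{corollary}

\begin{proof}
We have $\Csp\le1/\gamma$ and may assume $A\ne0$. Replace each inversion by
$B\mapsto(B+tI)^{-1}$ with a small shift $t$. Choosing the shifts one after
another, starting with the innermost, and avoiding finitely many values each
time, we obtain a formula $f$ such that
$A_\tau=f(H_1|_{\tau\times\tau},\dots,H_n|_{\tau\times\tau})$ exists for all
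$\tau\in\T$ and $\|A-A_\I\|\le\eps\|A\|/3$. The terms
\[
X_{\tau\times\tau}=A_\tau-\sum_{\tau'\in\child(\tau)}A_{\tau'}
\]
form a \texttt{sum}-expression $\X$ with value $A_\I$. For a non-leaf
$\tau$, the subtracted sum equals $f(D_1,\dots,D_n)$, where
$D_i=\sum_{\tau'}H_i|_{\tau'\times\tau'}$. The identities
\[
BC-B'C'=(B-B')C+B'(C-C'),\qquad B^{-1}-B'^{-1}=B^{-1}(B'-B)B'^{-1}
\]
show by induction that
$\rank X_{\tau\times\tau}\le\sum_i\rank(H_i|_{\tau\times\tau}-D_i)$. Thus
$\size(\X)\le2n_{\min}N+\gamma^{-1}\sum_i\st(H_i)$. Now apply
Lemma~\ref{lem:convert} with tolerance $\eps/3$.
\end{proof}

In particular, the bound for an inverse involves no condition number. The
telescoping sum in the proof is the one used for matrix functions in
\cite{CKM22}. For positive definite multilevel low rank matrices, the
invariance of that format under inversion is shown in \cite{PHB24}. The new
part is the return to the HODLR format without a dependence on the depth.

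\section{Examples}\label{sec:examples}
In this section, $N=k2^p$, $n_{\min}=k$, and $\T$ is obtained by repeated
halving of $\{1,\dots,N\}$. We assume that $\B$ contains all diagonal
blocks. We also assume that, for a fixed $a\ge1$, each diagonal block on a
level $n\le p-a$ contains an off-diagonal leaf on level $n+a$. Weak
admissibility corresponds to $a=1$. The strong admissibility which accepts
non-adjacent intervals corresponds to $a=2$. Below, $p\ge4a+4$, and $c>0$
depends only on $a$.

Set $m=\lfloor p/2\rfloor$ and write
$\R^N=(\R^2)^{\otimes m}\otimes\R^{k2^{p-m}}$, where the $\ell$-th factor
describes the $\ell$-th halving. Let
\[
E_\pm=\frac12\begin{bmatrix}1&\pm1\\\pm1&1\end{bmatrix},\qquad
J=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
and let $D_1,\dots,D_{m-1}$ be coordinate projections of rank $k$ in the
last factor. Unless stated otherwise, their ranges are mutually orthogonal,
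which is possible since $2^{p-m}\ge m$. For weights $\alpha_\ell>0$, we
consider
\[
H=K=\sum_{\ell=1}^{m-1}\sqrt{\alpha_\ell}\;
I^{\otimes(\ell-1)}\otimes J\otimes E_-\otimes
E_+^{\otimes(m-\ell-1)}\otimes D_\ell .
\]
The $\ell$-th term is supported in the blocks of distinct siblings on level
$\ell$ and has rank $k$ in each of them. Hence $H\in\Hm(\B,k)$. Because of
$E_+E_-=0$, the product is
\[
A=HK=\sum_{\ell=1}^{m-1}\alpha_\ell\;
I^{\otimes\ell}\otimes E_-\otimes E_+^{\otimes(m-\ell-1)}\otimes D_\ell .
\]
For any choice of the $D_\ell$, this is a combination of mutually orthogonal
projections of ranks $k2^\ell$. If $\tau\ne\sigma$ lie on level $n\le m$ and
their smallest common ancestor has level $n'\ge1$, we read off that
\begin{equation}\label{eq:blocks}
A|_{\tau\times\sigma}=E_+^{\otimes(m-n)}\otimes
\Big(\sum_{\ell=1}^{n'-1}2^{\ell-n}\alpha_\ell D_\ell
-2^{n'-n}\alpha_{n'}D_{n'}\Big).
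\end{equation}

For each $n$ with $m/2<n\le m$ and each diagonal block on level $n-a$,
choose one off-diagonal leaf on level $n$ inside this block. These leaves
form a subset $\mathcal{G}$ of the farfield with
\[
w:=\sum_{b\in\mathcal{G}}|b|\ge2^{-a}mN .
\]
For $b\in\mathcal{G}$ on level $n$, we have $|b|=2^{1-n}N$ and $n'\ge n-a$.
The nonzero singular values of $A|_b$ are $2^{\ell-n}\alpha_\ell$ for
$1\le\ell\le n'$, each repeated $k$ times.

\subsection{Sharpness of the storage bound}
The first example matches \eqref{eq:upper} in all parameters.

\begin{theorem}\label{thm:lower}
Let the trees be as above and $0<\eps\le2^{-a-2}$. For the Frobenius norm,
and likewise for the spectral norm, there are $H,K\in\Hm(\B,k)$ such that
$\|HK-L\|\le\eps\|HK\|$ implies
\[
\st(L)\ge c\,kpN\min\{p,\log(1/\eps)\}.
\]
\end{theorem}

\begin{proof}
Let $r=\lfloor\min\{m/2,\log_2(1/\eps)-1\}\rfloor-a$. Then $r\ge1$,
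$r\ge c\min\{p,\log(1/\eps)\}$, and $\eps\le2^{-a-r-1}$. It suffices to show
$\st(L)\ge krw/2$. In each $b\in\mathcal{G}$, we use the $kr$ singular
values with $n-a-r<\ell\le n-a$.

For the spectral norm, take $\alpha_\ell=1$. Then $\|A\|_2=1$, and these
singular values are at least $2^{1-a-r}>\eps$. Hence $\rank(L|_b)\ge kr$
for all $b\in\mathcal{G}$.

For the Frobenius norm, take $\alpha_\ell=2^{-\ell/2}$. Then
$\|A\|_F^2=k(m-1)$, and the squares of these singular values are
$2^{\ell-2n}\ge2^{-a-r}|b|/N$. If $\st(L)<krw/2$, the Eckart--Young theorem
gives
\[
\|A-L\|_F^2
\ge\frac{2^{-a-r}}{N}\sum_{b\in\mathcal{G}}|b|\big(kr-\rank(L|_b)\big)
\ge2^{-2a-r-1}km>\eps^2\|A\|_F^2,
\]
which is a contradiction.
\end{proof}

\subsection{Relative block tolerances and fixed ranks}
The next examples concern the two truncation strategies of \cite{DHM19}.

\begin{theorem}\label{thm:usual}
Let the trees be as above and $0<\eps\le1/2$.
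\begin{enumerate}
\item There are $H,K\in\Hm(\B,k)$ such that $\st(L)\ge c\,kp^2N$ whenever
$\|(HK-L)|_b\|_F\le\eps\|(HK)|_b\|_F$ for all farfield blocks $b$.
\item There are $H,K\in\Hm(\B,k)$ such that every $L$ with
$\|HK-L\|\le\eps\|HK\|$, in either of the two norms, has a farfield block
of rank at least $c\,kp$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, take $\alpha_\ell=2^{-\ell}$. In each
$b\in\mathcal{G}$, all nonzero singular values coincide, and there are at
least $k(m/2-a)\ge km/(2a+2)$ of them. The rank of $L|_b$ must be at least
three quarters of their number. Summation over $\mathcal{G}$ gives the
claim.

For the second claim, fix $\tau\times\sigma\in\mathcal{G}$ on level $m$. For
$1\le\ell\le m-a$, choose pairwise disjoint sets $\tau_\ell\subset\tau$ and
$\sigma_\ell\subset\sigma$ of $k$ indices each. Choose also a set
$\rho_\ell$ of $k$ indices in the sibling of the common ancestor of $\tau$
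and $\sigma$ on level $\ell$. Let $H$ be an identity matrix on each
$\tau_\ell\times\rho_\ell$, let $K$ be an identity matrix on each
$\rho_\ell\times\sigma_\ell$, and let both vanish elsewhere. Each block of
siblings contains at most one of these identities, so $H,K\in\Hm(\B,k)$.
The product is a partial permutation matrix of rank $k(m-a)$ which is
supported in $\tau\times\sigma$. Hence
$\rank(L|_{\tau\times\sigma})\ge\frac34k(m-a)$.
\end{proof}

\subsection{Singular value truncation in the spectral norm}
By \eqref{eq:standard} and \eqref{eq:distribution}, discarding all singular
values below $\eps\|HK\|_2/(\Csp(p+1))$ reaches the relative spectral error
$\eps$ with storage $\mathcal{O}(kpN\log(p/\eps))$. The last example shows
that the additional $\log p$ cannot be avoided without a compensation of the
errors.

\begin{theorem}\label{thm:svd}
Let the trees be as above, with weak admissibility and $p\ge32$. There are
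$H,K\in\Hm(\B,k)$ with the following property. If each leaf of $L$ is a
truncated singular value decomposition, of any rank, of the corresponding
leaf of $HK$, and if $\|HK-L\|_2\le\frac14\|HK\|_2$, then
\[
\st(L)\ge c\,kpN\log p .
\]
\end{theorem}

\begin{proof}
Take $\alpha_\ell=1$, so that $\|A\|_2=1$, and let
$d=\lfloor\sqrt m\rfloor\ge4$. We choose $D_1,\dots,D_d$ with mutually
orthogonal ranges and continue periodically by $D_{\ell+d}=D_\ell$. By
\eqref{eq:blocks}, a leaf on a level $2\le n\le m$ equals
$E_+^{\otimes(m-n)}\otimes M_n$ with
\[
M_n=-\frac12D_{n-1}+\sum_{i=2}^{n-1}2^{-i}D_{n-i}.
\]
All other off-diagonal leaves of $A$ vanish, and its diagonal leaves are
positive semidefinite. The negative eigenvalues of $M_n$ are at most
$-7/15$, while the positive ones are at most $4/15$. Since the error is at
most $1/4$, the negative eigenvalues are retained. Therefore,
$(A-L)|_b=E_+^{\otimes(m-n)}\otimes R_b$, where $R_b$ is positive
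semidefinite with range in that of $D=D_1+\dots+D_d$.

We test the error with the orthogonal projection
$P=E_+^{\otimes m}\otimes D$ of rank $kd$. The diagonal leaves contribute
nonnegative amounts to the trace, so that
\[
\sum_{n=2}^m\ \sum_{b\in\Lv\text{ on level }n}2^{-n}\tr R_b
\le\tr\big(P(A-L)\big)\le\frac{kd}{4}.
\]
Let $t=\lfloor\frac14\log_2m\rfloor$, and consider the leaves on the levels
$m/2<n\le m$. Their weights $2^{-n}$ sum to at least $m/2$. As
$2\le t+1\le\min\{d,n-1\}$, the matrix $M_n$ has at least $k(t+1)$ singular
values which are not smaller than $2^{-t-1}$. Hence $\rank(L|_b)\le kt$
implies $\tr R_b\ge k2^{-t-1}$. The leaves of rank at most $kt$ thus have a
total weight of at most $2^{t-1}d\le m^{3/4}/2\le m/4$. The remaining ones
have a total weight of at least $m/4$. Since $|b|=2^{1-n}N$, we obtain
$\st(L)\ge ktmN/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
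On balanced trees with bounded sparsity and idempotency constants, an
approximation of the $\Hm$-matrix product with relative error $\eps$
requires only $\mathcal{O}(\log(2/\eps))$ times the storage of the factors.
This is a property of the format and needs no analytic information about
the factors. To attain the bound, the error has to be distributed over the
matrix as a whole. In the Frobenius norm, a global threshold suffices and
leads to a multiplication with a-priori bounds on both error and cost. In
the spectral norm, blockwise optimal approximations do not suffice, and the
discarded parts must be compensated across the levels.

The compensation is constructive, but we have not estimated its
computational cost. We have also made no attempt to optimize the constants
or to study rounding errors, so the practical benefit remains to be examined
numerically.

\end{document}
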